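# A Short Proof of the Mistake Bound for Binary Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the mistake bound of Herbster, Pasteris and Pontil [1] for predicting a binary matrix online. We give an elementary proof for the same algorithm, with the same constant, range of learning rates and term for margin violations. The proof bounds a single eigenvalue from above and from below. It uses neither the quantum relative entropy nor the Golden–Thompson inequality. Because each update has rank one, the noncommuting products that arise factor into scalar moments, and Chebyshev's sum inequality controls them.

## 1 Introduction

In online binary matrix completion, a learner is shown positions of an $m\times n$ sign matrix one after another. It must guess each entry before seeing it, and it is charged for every wrong guess. Herbster, Pasteris and Pontil [1] proved that a Matrix Exponentiated Gradient algorithm makes $O((m+n)\log(m+n)/\gamma^2)$ mistakes when the rows and columns can be represented by unit vectors whose inner products give the correct signs with margin $\gamma$. Each trial on which the margin is smaller adds a constant to the bound. The reciprocal of the best achievable margin is the *margin complexity* [2, 3].

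The analysis in [1] adapts that of Matrix Winnow [4, 5]. It measures progress by the quantum relative entropy and handles noncommutativity with the Golden–Thompson inequality. The algorithm was extended to side information in [6], where the realizable case of the bound is recovered. The logarithmic factor was removed in [7] by a different algorithm, based on a log-determinant regularizer. Our subject is the original algorithm.

Our proof rests on one observation. For a symmetric matrix $B$, a unit vector $x$ and $s\ge0$,

$$
x^\top e^{B+sxx^\top}x\;\le\; e^{s}\,x^\top e^{B}x. \tag{1}
$$

Indeed, once $B$ is shifted to be positive semidefinite, no term in the expansion of the left side decreases when $xx^\top$ is replaced by the identity.

The surrounding ideas are established ones. Bounding a single quantity from both sides is the plan of Novikoff's Perceptron proof [8], which was developed for Winnow-type updates in [9]. The potential $\operatorname{Tr}e^A$ and its comparison with the largest eigenvalue are standard for matrix multiplicative weights [10]. The embedding of the comparator comes from [1]. The closest argument to our proof of (1) that we know is the Hessian estimate for the trace exponential presented in [11, Section 7.2], which uses the same shift.

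Section 2 fixes notation, Section 3 proves the bound, and Section 4 compares the proof with earlier ones. The appendix proves (1), which is our only lemma.

## 2 Preliminaries

Let $N=m+n$. We write $|\cdot|$ for the Euclidean norm, $\mathbf e_1,\dots,\mathbf e_N$ for the standard basis of $\mathbb R^N$, and $P_i$ for the $i$-th row of a matrix $P$. Logarithms are natural.

An *example sequence* $\mathcal S$ consists of positions $(i_t,j_t)\in\{1,\dots,m\}\times\{1,\dots,n\}$ and labels $y_t\in\{-1,1\}$, for $t=1,\dots,T$. It is *consistent* if equal positions carry equal labels. A *realization* of $\mathcal S$ is a pair $P\in\mathbb R^{m\times d}$, $Q\in\mathbb R^{n\times d}$, for any $d$, such that $y_t\langle P_{i_t},Q_{j_t}\rangle>0$ for all $t$. Every consistent sequence has one: let $P$ be a sign matrix agreeing with the labels and let $Q=I$.

The number of *margin violations* is

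$$
\operatorname{merr}(\mathcal S,\gamma)=\min_{(P,Q)}\#\left\{t:\ \frac{y_t\langle P_{i_t},Q_{j_t}\rangle}{|P_{i_t}|\,|Q_{j_t}|}<\gamma\right\}, \tag{2}
$$

where the minimum runs over realizations. Violations are counted by trial, as in the proof in [1]. We may take all rows of $P$ and $Q$ to be unit vectors. Normalizing a nonzero row does not affect (2), and a zero row is never queried, so it can be replaced by any unit vector.

## 3 Algorithm and Analysis

We state the algorithm of [1] in logarithmic coordinates.

> **Algorithm 1** (Herbster, Pasteris and Pontil).
>
> **Parameter:** $0<\gamma\le1$.
>
> **Initialization:** $A^{(0)}=0\in\mathbb R^{N\times N}$.
>
> **For** $t=1,\dots,T$:
>
> - Given $(i_t,j_t)$, form the unit vector $x_t=(\mathbf e_{i_t}+\mathbf e_{m+j_t})/\sqrt2$.
> - Predict $\hat y_t=1$ if $x_t^\top e^{A^{(t-1)}}x_t\ge1$, and $\hat y_t=-1$ otherwise.
> - If $\hat y_t\ne y_t$, set $A^{(t)}=A^{(t-1)}+\gamma y_t\,x_tx_t^\top$. Otherwise set $A^{(t)}=A^{(t-1)}$.

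The matrices used in [1] are $W^{(t)}=e^{A^{(t)}}/N$ and $X^{(t)}=x_tx_t^\top$. Their test $\operatorname{Tr}(W^{(t-1)}X^{(t)})\ge 1/N$ is the one above, and their step $\frac\gamma2(y_t-\hat y_t)$ equals $\gamma y_t$ on a mistake. The two descriptions therefore give identical predictions.

**Theorem 3.1** ([1, Theorem 3.1]). *For every consistent sequence $\mathcal S$ and every $0<\gamma\le1$, the number $M$ of mistakes of Algorithm 1 satisfies*

$$
M\le\frac1{3-e}\left[\frac{(m+n)\log(m+n)}{\gamma^2}+\operatorname{merr}(\mathcal S,\gamma)\right].
$$

*Proof.* Let $\mathcal M$ be the set of mistaken trials, and put

$$
A=A^{(T)}=\gamma\sum_{t\in\mathcal M}y_t\,x_tx_t^\top,\qquad \sigma=\gamma\sum_{t\in\mathcal M}y_t,\qquad K=\operatorname{merr}(\mathcal S,\gamma).
$$

We estimate the largest eigenvalue $\lambda$ of $A$ from both sides.

*Lower bound.* Choose a realization with unit rows that attains (2), and stack $P$ above $Q$ to form $R$. Then $\operatorname{Tr}(R^\top R)=N$ and $|R^\top x_t|^2=1+\langle P_{i_t},Q_{j_t}\rangle$. The numbers $y_t\langle P_{i_t},Q_{j_t}\rangle$ are positive, and at most $K$ of them are below $\gamma$. Applying $v^\top Av\le\lambda|v|^2$ to each column of $R$ gives

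$$
N\lambda\;\ge\;\operatorname{Tr}(R^\top AR)\;=\;\gamma\sum_{t\in\mathcal M}y_t\big(1+\langle P_{i_t},Q_{j_t}\rangle\big)\;\ge\;\sigma+\gamma^2(M-K). \tag{3}
$$

*Upper bound.* Fix $t\in\mathcal M$, write $B=A^{(t-1)}$ and $x=x_t$, and let $f(s)=\operatorname{Tr}e^{B+sxx^\top}-e^s$. Differentiating the power series and using cyclicity of the trace, we get

$$
f'(s)=x^\top e^{B+sxx^\top}x-e^s.
$$

Inequality (1), proved in Lemma A.1, determines the sign of $f'$ along the update.

- If $y_t=1$, the mistake means that $x^\top e^Bx<1$. By (1), $f'(s)\le0$ for $s\ge0$.
- If $y_t=-1$, it means that $x^\top e^Bx\ge1$. For $s\le0$, apply (1) to $B+sxx^\top$ with step $-s$. This gives $1\le e^{-s}x^\top e^{B+sxx^\top}x$, so $f'(s)\ge0$.

In both cases $f(\gamma y_t)\le f(0)$, and hence

$$
\operatorname{Tr}e^{A^{(t)}}-\operatorname{Tr}e^{A^{(t-1)}}\;\le\;e^{\gamma y_t}-1\;\le\;\gamma y_t+(e-2)\gamma^2. \tag{4}
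$$

The last step holds because $(\gamma y_t)^k\le\gamma^2$ for $k\ge2$ and $\sum_{k\ge2}1/k!=e-2$. Summing over $\mathcal M$, starting from $\operatorname{Tr}e^{A^{(0)}}=N$, yields

$$
e^\lambda\;\le\;\operatorname{Tr}e^A\;\le\;N+\sigma+(e-2)\gamma^2M. \tag{5}
$$

*Combining the bounds.* Eliminating $\sigma$ between (3) and (5), we obtain

$$
(3-e)\gamma^2M-\gamma^2K\;\le\;N+N\lambda-e^\lambda\;\le\;N\log N,
$$

where the last step is $e^u\ge1+u$ at $u=\lambda-\log N$. Rearranging proves the theorem. $\square$

## 4 Comparison to Earlier Proofs

The proof in [1] takes three matrix inequalities as given. The first is the Golden–Thompson inequality $\operatorname{Tr}e^{B+H}\le\operatorname{Tr}(e^Be^H)$. The second is a semidefinite bound on the exponential of the update. The third is the nonnegativity of the quantum relative entropy, which is needed when the sum telescopes. That proof also requires a progress lemma, an analysis of four cases, a calculus lemma for the constant and an estimate of the initial entropy.

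In Section 3 the comparator appears only in (3), and the prediction rule only in the derivation of (4). Margin violations therefore need no separate cases. The constant $3-e$ comes from the tail of the exponential series, and the logarithm comes from $e^u\ge1+u$.

Passing to the potential of [10] removes the entropy, but the usual analysis of that potential still depends on Golden–Thompson. Standard proofs of that inequality combine the Lie–Trotter formula with trace inequalities for matrix products (see [12]), or apply spectral pinching to tensor powers [13]. Lemma A.1 removes this dependence. In effect, integrating it proves the rank-one case of Golden–Thompson, which is the only case the algorithm meets.

One could also reach (1) from the general Hessian estimate in [11, Section 7.2],

$$
\frac{d^2}{ds^2}\operatorname{Tr}e^{B+sH}\le\operatorname{Tr}\big(e^{B+sH}H^2\big),
$$

by taking $H=xx^\top$ and solving the resulting differential inequality. That route needs a second derivative and a trace inequality for interleaved products. The proof of Lemma A.1 needs neither, because for a rank-one update each product factors exactly into scalars.

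## 5 Conclusion

We proved the mistake bound of [1] in full, using only the spectral theorem, the exponential series and one-variable calculus. The margin forces the largest eigenvalue of the accumulated updates up, and the prediction rule holds it down. The upper estimate (5) uses no property of the $x_t$ except their unit length, so it holds for the same update on arbitrary unit vectors.

## References

[1] M. Herbster, S. Pasteris and M. Pontil. Mistake bounds for binary matrix completion. *Advances in Neural Information Processing Systems 29*, 2016.

[2] S. Ben-David, N. Eiron and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research* 3, 2002.

[3] N. Linial, S. Mendelson, G. Schechtman and A. Shraibman. Complexity measures of sign matrices. *Combinatorica* 27, 2007.

[4] K. Tsuda, G. Rätsch and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *Journal of Machine Learning Research* 6, 2005.

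[5] M. K. Warmuth. Winnowing subspaces. *International Conference on Machine Learning*, 2007.

[6] M. Herbster, S. Pasteris and L. Tse. Online matrix completion with side information. arXiv:1906.07255.

[7] Y. Liu, K. Moridomi, K. Hatano and E. Takimoto. A generalised log-determinant regularizer for online semi-definite programming and its applications. arXiv:2012.05632.

[8] A. B. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[9] A. J. Grove, N. Littlestone and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning* 43, 2001.

[10] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *ACM Symposium on Theory of Computing*, 2007.

[11] B. Klartag and J. Lehec. Isoperimetric inequalities in high-dimensional convex sets. arXiv:2406.01324.

[12] P. J. Forrester and C. J. Thompson. The Golden–Thompson inequality: historical aspects and random matrix applications. arXiv:1408.2008.

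[13] D. Sutter, M. Berta and M. Tomamichel. Multivariate trace inequalities. arXiv:1604.03023.

## A Appendix

**Lemma A.1.** *If $B$ is a real symmetric matrix, $x$ is a unit vector and $s\ge0$, then*

$$
x^\top e^{B+sxx^\top}x\le e^s\,x^\top e^Bx.
$$

*Proof.* Adding $bI$ to $B$ multiplies both sides by $e^b$, so we may assume that the eigenvalues $\beta_i$ of $B$ are nonnegative. Let $p_i$ be the squared coordinates of $x$ in an orthonormal eigenbasis, so that $\sum_ip_i=1$. The moments $\mu_k=x^\top B^kx=\sum_ip_i\beta_i^k$ satisfy Chebyshev's sum inequality:

$$
\mu_{k+\ell}-\mu_k\mu_\ell=\tfrac12\sum_{i,j}p_ip_j(\beta_i^k-\beta_j^k)(\beta_i^\ell-\beta_j^\ell)\ge0.
$$

Writing $X=xx^\top$, we thus have, for all integers $k_0,\dots,k_r\ge0$,

$$
x^\top B^{k_0}XB^{k_1}X\cdots XB^{k_r}x\;=\;\mu_{k_0}\mu_{k_1}\cdots\mu_{k_r}\;\le\;\mu_{k_0+\dots+k_r}.
$$

The right side is the left side with every $X$ replaced by $I$. Since $s\ge0$, multiplying out $(B+sX)^k$ and comparing term by term gives

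$$
x^\top(B+sX)^kx\le x^\top(B+sI)^kx.
$$

Divide by $k!$ and sum over $k\ge0$. $\square$
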